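\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{O}}

\title{Finding Local Minima of Gaussian-Smoothed Objectives with a Dimension-Free Number of Function Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods based on Gaussian smoothing follow the gradient of $F_s(x)=\E f(x+\sqrt{s}\,u)$. Unless $f$ has special structure, their second-order guarantees need a number of queries that grows with the dimension, and these guarantees do not exclude degenerate saddle points. This paper removes both limitations. For every bounded measurable $f$, we find a point $x$ and a variance $s\in[1,2]$ such that $F_s(x+h)\ge F_s(x)-\epsilon\norm{h}$ for all $\norm{h}\le R$, using $e^{O(R^2)}\Ot(\epsilon^{-4})$ function queries in every dimension. Such a point is approximately stationary to every order. The exponent $4$ is optimal even for first-order stationarity, and a factor $e^{\Omega(R^2)}$ is necessary. A prescribed variance can be reached with $e^{O(R^2)}\Ot(\epsilon^{-6})$ queries. The computation between queries is exponential in a power of $1/\epsilon$, but second-order stationary points are found in polynomial time with $\Ot(\epsilon^{-4})$ queries.
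\end{abstract}

\section{Introduction}

When only the values of $f:\R^d\to\R$ can be observed, the usual substitute for gradient descent is
\begin{equation}\label{eq:egd}
x_{t+1}=x_t-\frac{\eta}{m}\sum_{i=1}^m\frac{f(x_t+vu_i)-f(x_t)}{v}\,u_i,\qquad u_i\sim\N(0,I_d).
\end{equation}
On average, this is a gradient step for the Gaussian smoothing $F_s(x)=\E f(x+\sqrt{s}\,u)$ with $s=v^2$ \cite{NS}. In model-free reinforcement learning, where $f$ may be discontinuous, $F_s$ is itself the objective of evolution strategies \cite{Salimans}. Bai, Agarwal and Aggarwal \cite{BAA} asked whether such estimated gradients lead to local minima. They proved that, for smooth $f$, a perturbed version of \eqref{eq:egd} finds an $\epsilon$-second-order stationary point with roughly $d^2/\epsilon^8$ queries.

This bound has since been improved, but two limitations remain. First, a second-order stationary point can be far from a local minimum, as the origin is for $x^3$. Conditions of third order can still be enforced efficiently, while those of fourth order are NP-hard \cite{AG}. For a general smooth function, even the number of queries needed to exclude a nearby better point is exponential in $d$, since a small well can be hidden in any direction \cite{NY}. Second, the estimator in \eqref{eq:egd} has variance proportional to $d$, and the query bounds inherit this factor. This leads to the question: {\em Can function values alone reach a local minimum of the smoothed objective, with a number of queries that does not depend on the dimension?}

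We show that they can, for every bounded or Lipschitz $f$ and with noisy values. Our algorithm returns a point from which no step of length up to $R$ smoothing radii descends at a slope larger than $\epsilon$. It uses $e^{O(R^2)}\Ot(\epsilon^{-4})$ queries and lowers the smoothing variance by at most a prescribed constant factor along the way. In high dimension, $\Omega(\epsilon^{-4})$ queries are needed merely to make the gradient smaller than $\epsilon$. Thus, for Gaussian-smoothed objectives, escaping saddle points of all orders costs no more queries than finding a stationary point, up to logarithms.

The guarantee concerns $F_s$. No such bound is possible for $f$ itself: already for $f(x)=\norm{x-x^*}^2$, a value gives only one linear measurement of $(x^*,\norm{x^*}^2)$.

The key idea is to search a random subspace whose dimension $k$ is at most of order $1/\epsilon$. Let $S$ be a $d\times k$ matrix with $\N(0,1/k)$ entries. A step $Sb$ is very long, but most of it acts like Gaussian noise of variance $\norm{b}^2/k$, which can be subtracted from the smoothing. We therefore study $b\mapsto F_{s-\norm{b}^2/k}(x+Sb)$. With constant probability, this function retains any given descent step of $F_s$. It also has an approximate mean value property, so its values on a whole ball can be estimated from one batch of queries.

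\section{Related Work}

{\bf Model-Based Non-Convex Optimization: } Second-order stationary points can be found by cubic regularization \cite{NP}, by perturbed gradient descent \cite{Jin}, and by stochastic methods whose cost scales with the variance of the derivative estimates \cite{Arj}. The authors of \cite{AG} give an efficient algorithm for third-order conditions. Conditions of an arbitrary fixed order are reached in \cite{CGT}, using exact derivative tensors and global minimization of Taylor models. As in that work, our main theorem counts queries and allows an expensive subproblem. Guan and So \cite{GS} combine gradients with randomized smoothing to obtain a generalized second-order stationarity.

{\bf Model-Free Non-Convex Optimization: } For smooth $f$, the bound of \cite{BAA} was improved to $\Ot(d/\epsilon^2)$ in \cite{Flokas} and to $\Ot(d/\epsilon^{7/4})$ in \cite{ZG}. Two-point estimators are treated in \cite{RTL}. Second-order stationary points of a Gaussian smoothing are computed in \cite{JLGJ} and \cite{Lei}, as a route to guarantees for nonsmooth functions, at a cost that grows with $d$. The dependence on $d$ can be weakened when the Hessian has a small trace norm \cite{Yue}. We assume no structure of this kind. We are not aware of an earlier dimension-free second-order guarantee, or a dimension-free guarantee of local minimality, for the smoothing of an arbitrary bounded function.

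Several of our tools have precedents. De, Mossel and Neeman \cite{DMN} use Gaussian smoothing to test properties of bounded functions with dimension-free numbers of queries. Random subspaces are common in derivative-free optimization \cite{CR}. For quadratic $f$, our subspace function is the trace-corrected eigenvalue sketch of Swartworth and Woodruff \cite{SW}. Trading a Gaussian displacement against smoothing variance is the classical martingale property of the heat flow. Reweighting Gaussian queries so that they serve a whole ball is the basis of \cite{Resque}. We also use Richardson extrapolation and the median of means \cite{NY}.

\section{Problem Formulation and Assumptions}

This section fixes the notation, defines the points we look for, and states the assumptions.

\subsection{Notations}
$\norm{\cdot}$ is the Euclidean or spectral norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\norm{\cdot}_{L^q}$ is the $L^q$ norm of a random variable. $\mathbb{B}^k(r)$ is the closed ball of radius $r$ about the origin of $\R^k$. The letters $u,g,w$ denote standard Gaussian vectors. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\Ot$ hides logarithmic factors that do not involve $d$. We use the Gaussian Poincar\'e and concentration inequalities in their standard forms \cite{BLM}.

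\subsection{Definitions}

\begin{definition}
The Gaussian smoothing of $f$ with variance $s>0$ is $F_s(x)=\E f(x+\sqrt{s}\,u)$.
\end{definition}

\begin{definition}
If $F$ has a $\rho$-Lipschitz Hessian, $x$ is an $\epsilon$-second-order stationary point of $F$ if $\norm{\nabla F(x)}\le\epsilon$ and $\lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\epsilon}$.
\end{definition}

Our target is a local form of the condition in Ekeland's variational principle \cite{Ekeland}.

\begin{definition}
A point $x$ is an $(\epsilon,R)$-local minimum of $F$ if
$$F(x+h)\ge F(x)-\epsilon\norm{h}\qquad\text{for all }\norm{h}\le R.$$
\end{definition}

\subsection{Problem Formulation}

The function $f$ is measurable. A query at $z$ returns a random value $Y(z)$ with mean $f(z)$, independent of the past given $z$. Exact values are a special case. We are given a starting point $x_0$ and a tolerance $\alpha\in(0,1]$. The aim is to find $s\in[1,1+\alpha]$ and an $(\epsilon,R)$-local minimum of $F_s$.

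\begin{assumption}\label{as:var}
For all $x\in\R^d$ and $s\in(0,2]$, the variance of $Y(x+\sqrt{s}\,u)$, over both $u$ and the oracle, is at most $1$.
\end{assumption}

\begin{assumption}\label{as:gap}
We know a number $\Delta\ge\max\{1,\,F_{1+\alpha}(x_0)-\inf f\}$.
\end{assumption}

Both assumptions hold with $\Delta=1$ when the answers lie in $[0,1]$. A general smoothing radius $v$ and variance bound $V^2$ are handled by passing to $f(vx)/V$. For exact values of a $B$-Lipschitz function, as in \cite{BAA}, the Poincar\'e inequality allows $V=\sqrt2Bv$.

For a unit vector $e$, differentiating the Gaussian density gives $\partial_e^mF_s(x)=s^{-m/2}\E[f(x+\sqrt s\,u)\mathrm{He}_m(\ip{u}{e})]$, where $\mathrm{He}_m$ is the Hermite polynomial. Hence
\begin{equation}\label{eq:der}
|\partial_e^mF_s(x)|\le\sqrt{m!/s^m}\qquad(m\ge1,\ 0<s\le2).
\end{equation}
Let $s\in[1,2]$ and let $x$ be an $(\epsilon,R)$-local minimum of $F_s$. Taylor expansion at $h=\pm re$ gives
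\begin{equation}\label{eq:sosp}
\norm{\nabla F_s(x)}\le\epsilon,\qquad \lambda_{\min}(\nabla^2F_s(x))\ge-2\epsilon/r-r\qquad(0<r\le R).
\end{equation}
If $R\ge\sqrt\epsilon$, then $x$ is a $4\epsilon$-second-order stationary point, with $\rho=\sqrt6$. More generally, for every $m$ and $r\le R$, the Taylor polynomial of degree $m$ at $x$ decreases by at most $\epsilon r+r^{m+1}/\sqrt{(m+1)!}$ within distance $r$. This decrease is the $m$-th order optimality measure of \cite{CGT}.

We will use the Hermite expansion in the following standard form \cite[Ch.~3--4]{Janson}. Fix $s\in[1,2]$ and $y\in\R^d$, and put
$$H_m(z,\theta)=\frac1{m!}\E_u\big\langle\nabla^mF_s(y),(z+i\sqrt\theta\,u)^{\otimes m}\big\rangle,\qquad c_m=\frac{\norm{\nabla^mF_s(y)}_F^2}{m!}.$$
Each $H_m$ is a real polynomial with $H_m(tz,t^2\theta)=t^mH_m(z,\theta)$. Parseval's identity gives $\sum_{m\ge1}s^mc_m=\mathrm{Var}f(y+\sqrt s\,u)$, so $\sum_{m\ge1}c_m\le1$. If $z,z'$ are centered and jointly Gaussian, with covariances $\theta I,\theta'I$, where $\theta,\theta'<1$, and cross-covariance $\gamma I$, then
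\begin{equation}\label{eq:mehler}
\begin{aligned}
F_{s-\theta}(y+z)-F_s(y)&=\sum_{m\ge1}H_m(z,\theta)\quad\text{in }L^2,\\
\E[H_m(z,\theta)H_n(z',\theta')]&=\mathbf 1_{\{m=n\}}\,c_m\gamma^m.
\end{aligned}
\end{equation}

\section{Proposed Algorithm}

This section describes how the objective is estimated on a random subspace, and the descent algorithm built on that estimate. Throughout, $\epsilon\in(0,1/2]$, $R\ge1$, and
\begin{equation}\label{eq:par}
A=e^{C_0R^2},\qquad \delta=\frac{\alpha\epsilon}{A\Delta},\qquad L=\lceil\log(1/\delta)\rceil.
\end{equation}
The absolute constant $C_0$ is chosen last, and the constants $C$ do not depend on it. In particular, $L\ge C_0R^2$, and every factor $e^{CR^2}L^C$ below is at most $1/\delta$. We make no attempt to optimize constants.

\subsection{Estimation on a Random Subspace}

Fix $x\in\R^d$, $s\in[1,2]$ and a scale $r\in(\epsilon/8,R]$. For the matrix $S$ drawn in Algorithm \ref{alg:SE}, we want to estimate
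\begin{equation}\label{eq:p}
p(b)=F_{s-\norm{b}^2/k}(x+Sb)-F_s(x),\qquad b\in\R^k,\ \norm{b}<\sqrt k.
\end{equation}
This is the exact change in the objective if we move by $Sb$ and lower the variance by $\norm b^2/k$. Write $W(y,w)=\exp(\ip yw-\norm y^2/2)$, so that $\E[\phi(w)W(y,w)]=\E\phi(w+y)$.

\begin{algorithm}[h]
\caption{Subspace Estimation $SE(x,s,r)$}\label{alg:SE}
\begin{algorithmic}[1]
\State $k\gets\lceil r/\delta\rceil+L^2$, \ $n\gets\lceil AL^5/\epsilon^2\rceil$, \ $M\gets10kL$, \ $J\gets40$ if $r\ge\sqrt\delta$ and $J\gets L$ otherwise
\State $\tau_j\gets\frac{j}{8J}$ and $a_j\gets\frac{2(-1)^{j+1}(J!)^2}{(J-j)!(J+j)!}$ for $j=1,\dots,J$
\State Draw $S\in\R^{d\times k}$ with independent $\N(0,1/k)$ entries
\For{$i=1,\dots,Mn$ and $j=1,\dots,J$}
\State Draw $w_{ij}\sim\N(0,I_k)$ and $u,u'\sim\N(0,I_d)$, and set $\beta\gets\tau_jw_{ij}$
\State $D_{ij}\gets Y\big(x+S\beta+\sqrt{s-\norm\beta^2/k}\;u\big)-Y(x+\sqrt s\,u')$ if $\norm\beta\le\sqrt k/2$, else $D_{ij}\gets0$
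\EndFor
\State Define $Z_i(b)=\sum_{j}a_jD_{ij}\,[W(b/\tau_j,w_{ij})-1]$
\State Split the $Z_i$ into $M$ blocks of size $n$, and let $\hat p(b)$ be the median of the block means
\State \Return $k$, $S$ and the function $\hat p$
\end{algorithmic}
\end{algorithm}

Line 6 samples $p$ at points $\beta$ far from the origin, and Line 8 reweights these samples to center them at $b$. The numbers $a_j=\prod_{i\ne j}i^2/(i^2-j^2)$ are the Lagrange weights for extrapolating from the nodes $j^2$ to $0$. Thus
\begin{equation}\label{eq:rich}
|a_j|\le2,\qquad\sum_ja_j=1,\qquad\sum_ja_j\tau_j^{2l}=0\quad(1\le l<J).
\end{equation}
Both choices of $J$ satisfy $J\le L$ and $Jr\le40R$. Therefore
\begin{equation}\label{eq:shift}
\norm{b}/\tau_j\le16Jr\le640R\le\sqrt k/2\qquad\text{for }b\in\mathbb B^k(2r).
\end{equation}
Let $p^\circ$ equal $p$ on $\mathbb B^k(\sqrt k/2)$ and zero elsewhere. Then
$$P(b):=\E[Z_i(b)\mid S]=\sum_ja_j\big(\E_w\,p^\circ(b+\tau_jw)-\E_w\,p^\circ(\tau_jw)\big).$$
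The following lemma is the main step of the paper. It shows that these wide averages reproduce $p$ near the origin, whatever $f$ and $d$ are.

\begin{lemma}\label{lem:mean}
Under Assumption \ref{as:var}, the following hold.
\begin{enumerate}
\item[(a)] The Lipschitz constant $\Lambda$ of $p$ on $\mathbb B^k(2R)$ satisfies $\E\Lambda^2\le e^{288R^2}$.
\item[(b)] With $q=\Pr(\norm w\le2\sqrt k)\in[0.9,1]$, we have $\E\sup_{\norm b\le2r}|P(b)-q\,p(b)|\le\delta^9$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\phi$ is holomorphic near the closed ball of radius $\varrho$ in $\mathbb C^k$, then the Cauchy formula for the ball \cite[Sec.~3.2]{Rudin} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:szego}
|\phi(z)|^2\le\big(1-\norm z^2/\varrho^2\big)^{-k}\mathop{\mathrm{avg}}_{\norm\zeta=\varrho}|\phi(\zeta)|^2\qquad(\norm z<\varrho).
\end{equation}
For $\varrho=\sqrt k/4$ and $\norm z\le3R$, the first factor is at most $e^{288R^2}$, because $k\ge288R^2$.

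\emph{Step 1: the covariance of $p$.} The vectors $S\beta$ and $S\beta'$ have cross-covariance $\ip\beta{\beta'}I/k$. Apply \eqref{eq:mehler} with $y=x$, and set $p_m(\beta)=H_m(S\beta,\norm\beta^2/k)$. This is a homogeneous polynomial of degree $m$ in $\beta$, and
$$\E[p_m(\beta)p_n(\beta')]=\mathbf 1_{\{m=n\}}\,c_m(\beta^\top\beta'/k)^m.$$
This polynomial identity extends to complex arguments. In particular, $\E|p_m(\zeta)|^2\le(\norm\zeta^2/k)^m$. By \eqref{eq:szego}, the series $\sum_{m\ge1}p_m$ almost surely converges locally uniformly on $\{\zeta\in\mathbb C^k:\norm\zeta<\sqrt k\}$. Its sum equals $p$ almost surely at each real point, and hence at all real points by continuity. So $p$ has a holomorphic extension, and
\begin{equation}\label{eq:cov}
\E\big[p(\zeta)\overline{p(\zeta')}\big]=\kappa\big(\zeta^\top\overline{\zeta'}/k\big),\qquad\kappa(t)=\sum_{m\ge1}c_mt^m.
\end{equation}
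Here $|\kappa|\le1$ on the unit disc. Now \eqref{eq:szego} gives $\E\sup_{\norm z\le3R}|p(z)|^2\le e^{288R^2}$. Cauchy's estimate on discs of radius $R\ge1$ proves (a).

\emph{Step 2: cancellation.} Put $a_0=-1$ and $\tau_0=0$, and define a signed measure $\nu$ on $\mathbb B^k(\sqrt k/4)$ by
$$\int\phi\,d\nu=\sum_{j=0}^Ja_j\,\E\big[\phi(\tau_jw)\mathbf 1_{\{\norm w\le2\sqrt k\}}\big].$$
By symmetry and \eqref{eq:rich}, $\nu$ annihilates every polynomial of degree less than $2J$. Let $\psi(\zeta)=\int p(\zeta+y)\,d\nu(y)$. For $\norm\zeta=\sqrt k/4$, equation \eqref{eq:cov} gives
$$\E|\psi(\zeta)|^2=\iint\kappa\big(\tfrac1{16}+X\big)\,d\nu(y)\,d\nu(y'),\qquad X=\frac{\zeta^\top y'+y^\top\bar\zeta+y^\top y'}{k}.$$
We have $|X|\le3/16$, and the $l$-th Taylor coefficient of $\kappa$ at $1/16$ has modulus at most $(16/15)^l$. The terms with $l<2J$ integrate to zero, since $X$ is affine in $y$. The remaining terms sum to at most $|2X|^{2J}$ in modulus.

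Substitute $y=\tau_jw$ and $y'=\tau_{j'}w'$, where $\tau_j,\tau_{j'}\le1/8$ and $\norm w,\norm{w'}\le2\sqrt k$. The Gaussian moment bound $\norm{a^\top w}_{L^{2J}}\le\sqrt{2J}\norm a$ shows that each of the three terms of $X$ has $L^{2J}$ norm at most $\sqrt{2J/k}/32$ on this event. Since $\sum_{j=0}^J|a_j|\le3J$, we obtain $\E|\psi(\zeta)|^2\le(3J)^2(J/k)^J$. By \eqref{eq:szego},
\begin{equation}\label{eq:psi}
\E\sup_{\norm b\le2r}|\psi(b)|\le3Je^{144R^2}(J/k)^{J/2}.
\end{equation}

\emph{Step 3: the tails.} Let $T_j(b)=\E_w[p^\circ(b+\tau_jw)\mathbf 1_{\{\norm w>2\sqrt k\}}]$. Since $p(0)=0$ and $2r\le\sqrt k/4$,
$$P(b)-q\,p(b)=\psi(b)-\psi(0)+\sum_{j=1}^Ja_j\big(T_j(b)-T_j(0)\big).$$
Shift $w$ by $b/\tau_j$, and use \eqref{eq:shift} and H\"older's inequality. With norms taken over $w$,
$$|T_j(b)|\le\norm{p^\circ(\tau_jw)}_{L^2}\,\norm{W(b/\tau_j,w)}_{L^4}\,\Pr\big(\norm w>\tfrac32\sqrt k\big)^{1/4}.$$
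The first factor does not depend on $b$ and has mean at most $1$ over $S$, by \eqref{eq:cov}. The other two are at most $e^{CR^2}$ and $e^{-k/32}$. Together with \eqref{eq:psi}, this bounds the expectation in (b) by
$$e^{CR^2}L\,\big[(J/k)^{J/2}+e^{-k/32}\big].$$
If $r\ge\sqrt\delta$, then $J=40$ and $k\ge\delta^{-1/2}$. Otherwise $(J/k)^{J/2}\le L^{-L/2}$. As $k\ge L^2$, the bracket is at most $C\delta^{10}$ in both cases, which proves (b).
\end{proof}

Let $\mathcal G_r$ be the set of points of the lattice $(\delta r/\sqrt k)\mathbb Z^k$ in $\mathbb B^k(2r)$. Rounding toward zero shows that every point of the ball is within $\delta r$ of $\mathcal G_r$. A volume comparison gives $|\mathcal G_r|\le(C/\delta)^k\le e^{2kL}$.

\begin{lemma}\label{lem:est}
Under Assumption \ref{as:var}, $SE(x,s,r)$ makes at most $CAL^9r/(\delta\epsilon^2)$ queries. With probability at least $1-\delta^6$,
\begin{equation}\label{eq:acc}
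|\hat p(b)-q\,p(b)|\le\epsilon r/16\qquad\text{for all }b\in\mathcal G_r.
\end{equation}
\end{lemma}

\begin{proof}
There are at most $2JMn$ queries, and $k\le3L^2r/\delta$ because $r\ge\delta$. This gives the count.

Since $\epsilon r/64\ge\delta^2$, Lemma \ref{lem:mean}(b) and Markov's inequality give
\begin{equation}\label{eq:bias}
\sup_{\norm b\le2r}|P(b)-q\,p(b)|\le\epsilon r/64
\end{equation}
with probability at least $1-\delta^7$.

Fix $\beta$ with $\norm\beta\le\sqrt k/2$. By \eqref{eq:der}, $p(\beta)$ is a centered $1$-Lipschitz function of a standard Gaussian vector, so $\E|p(\beta)|^{2L}\le(CL)^L$. By Jensen's and Markov's inequalities, with probability at least $1-J\delta^9$ over $S$,
\begin{equation}\label{eq:l4}
\big(\E_w\,p^\circ(\tau_jw)^4\big)^{1/2}\le CL\qquad\text{for all }j.
\end{equation}

Fix such an $S$. Assumption \ref{as:var} gives $\E[D_{ij}^2\mid S,w_{ij}]\le2+p^\circ(\tau_jw_{ij})^2$. Differentiating $W(ty,w)$ in $t\in[0,1]$ gives $\norm{W(y,w)-1}_{L^4}\le C\norm ye^{C\norm y^2}$. With \eqref{eq:shift}, \eqref{eq:l4} and the Cauchy--Schwarz inequality, we obtain
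$$\E[Z_i(b)^2\mid S]\le(2J)^2\cdot CL\cdot e^{CR^2}(Jr)^2\le e^{CR^2}L^5r^2.$$
By Chebyshev's inequality and the choice of $n$, each block mean is within $\epsilon r/32$ of $P(b)$ with probability at least $0.9$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-0.32M}$. A union bound over $\mathcal G_r$ costs $e^{2kL-3.2kL}\le\delta^9$. Combining this with \eqref{eq:bias} proves the lemma.
\end{proof}

\subsection{Estimated Subspace Descent Algorithm}

Let $\mathcal R$ be the set of scales $R,R/2,R/4,\dots,r_0$, where $r_0\in(\epsilon/8,\epsilon/4]$. The method, denoted ESD, is Algorithm \ref{alg:ESD}.

\begin{algorithm}[h]
\caption{Estimated Subspace Descent $ESD(x_0,\epsilon,R,\alpha,\Delta)$}\label{alg:ESD}
\begin{algorithmic}[1]
\State $x\gets x_0$, \ $s\gets1+\alpha$, \ $\Sigma\gets0$
\For{$r\in\mathcal R$ in increasing order, each scale repeated $30L$ times}
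\State $(k,S,\hat p)\gets SE(x,s,r)$, \ $b\gets\arg\min_{\mathcal G_r}\hat p$
\If{$\hat p(b)\le-\epsilon r/8$}
\State $\Sigma\gets\Sigma+r$, and abort if $\Sigma>16\Delta/\epsilon$
\State $x\gets x+Sb$, \ $s\gets s-\norm b^2/k$, and restart Line 2 from the smallest scale
\EndIf
\EndFor
\State \Return $(x,s)$
\end{algorithmic}
\end{algorithm}

We call an execution of Line 3 a \emph{trial}, and a run of the loop up to a restart or termination a \emph{pass}. A trial is \emph{accepted} if the test in Line 4 holds. The minimization in Line 3 needs no further queries. Small scales are tried first, which keeps the cost of a pass proportional to the decrease it guarantees. The abort in Line 5 only serves to make the query bound hold on every run.

\section{Guarantees for the Proposed Algorithm}

The main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:var} and \ref{as:gap} hold, with $\epsilon\in(0,1/2]$, $R\ge1$ and $\alpha\in(0,1]$. In every dimension $d$, with probability at least $1-\delta\ge1-\epsilon$, ESD returns $s\in[1,1+\alpha]$ and an $(\epsilon,R)$-local minimum $x$ of $F_s$ with $F_s(x)\le F_{1+\alpha}(x_0)$. The number of function queries is at most
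$$Q=e^{O(R^2)}\,\frac{\Delta^2}{\alpha\,\epsilon^4}\,\log^{10}\frac{\Delta}{\alpha\epsilon}.$$
\end{theorem}

The algorithm takes $O(dQ^2)+e^{O(Q)}$ arithmetic operations, the second term coming from the search over $\mathcal G_r$. The next two results show that the variance can be prescribed exactly, and that the exponential search is not needed at second order.

\begin{corollary}\label{cor:exact}
Let Assumptions \ref{as:var} and \ref{as:gap} hold with $\alpha=\frac14\epsilon^2e^{-2R^2}\big(1+\sqrt{2\log(1/\epsilon)}\big)^{-2}$. Then a $(2\epsilon,R)$-local minimum of $F_1$ can be found with probability at least $1-2\epsilon$, using $e^{O(R^2)}\Ot(\Delta^2\epsilon^{-6})$ queries.
\end{corollary}

\begin{theorem}\label{thm:poly}
Let Assumptions \ref{as:var} and \ref{as:gap} hold with $\alpha=1$. A variant of ESD makes $\Ot(\Delta^3\epsilon^{-4})$ queries, takes $d\cdot\mathrm{poly}(\Delta/\epsilon)$ arithmetic operations, and with probability at least $1-\epsilon$ returns $s\in[1,2]$ and a $4\epsilon$-second-order stationary point of $F_s$.
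\end{theorem}

Standard hardness arguments show how far these bounds can be improved.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following hold for randomized algorithms that receive exact values and succeed with probability at least $2/3$ on every measurable $f:\R^d\to[0,1]$.
\begin{enumerate}
\item[(a)] If $\epsilon\le c$ and $d\ge\epsilon^{-2}$, finding $s\in[1,2]$ and $x$ with $\norm{\nabla F_s(x)}\le\epsilon$ takes at least $c\epsilon^{-4}$ queries.
\item[(b)] If $R\ge1/c$, $d\ge R^2$ and $\epsilon\le1/(2R)$, finding $s\in[1,2]$ and an $(\epsilon,R)$-local minimum of $F_s$ takes at least $e^{cR^2}$ queries.
\item[(c)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an $(\epsilon,1)$-local minimum of $F_1$ cannot be found in time polynomial in $d$ and $1/\epsilon$.
\end{enumerate}
\end{theorem}

For bounded $f$, constant $\alpha$ and $R$, and large $d$, Theorems \ref{thm:main} and \ref{thm:poly} are therefore optimal up to logarithms. Among radii $R\le1/(2\epsilon)$, those reachable with $\mathrm{poly}(1/\epsilon)$ queries in every dimension are exactly $R=O(\sqrt{\log(1/\epsilon)})$.

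We now prove Theorem \ref{thm:main}. The other three results are proved in Appendices \ref{app:exact}--\ref{app:lower}.

\subsection{Key Lemmas}

The first lemma shows that a failure of local minimality is visible at one of the scales.

\begin{lemma}\label{lem:scale}
Let $s\in[1,2]$. If $x$ is not an $(\epsilon,R)$-local minimum of $F_s$, then there are $r\in\mathcal R$ and $h$ such that
\begin{equation}\label{eq:witness}
\norm h\le r,\qquad F_s(x+h)-F_s(x)\le-\epsilon r/2.
\end{equation}
\end{lemma}

\begin{proof}
Take $h$ with $\norm h\le R$ and $F_s(x+h)-F_s(x)<-\epsilon\norm h$. If $\norm h>r_0$, choose $r\in\mathcal R$ with $r/2<\norm h\le r$. Otherwise, since $\norm{\nabla^2F_s}\le\sqrt2$, we have $\norm{\nabla F_s(x)}\ge\epsilon-r_0/\sqrt2$. A step of length $r_0$ against the gradient then decreases $F_s$ by at least $r_0(\epsilon-\sqrt2r_0)\ge\epsilon r_0/2$.
\end{proof}

The second lemma shows that the random subspace retains such a step, although it is nearly orthogonal to $h$ when $d$ is large.

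\begin{lemma}\label{lem:keep}
Let $s\in[1,2]$ and suppose that \eqref{eq:witness} holds. With probability at least $0.18$ over $S$, some $b\in\mathcal G_r$ satisfies $p(b)\le-\epsilon r/4$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:keep}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first bound the variance that is spent. A move at scale $r$ lowers $s$ by at most $4r^2/k\le4\delta r$. By Line 5, the scales of all moves sum to at most $16\Delta/\epsilon$. The total reduction is thus at most $64\delta\Delta/\epsilon=64\alpha/A\le\alpha$. Hence $s\in[1,1+\alpha]$ throughout, and the lemmas apply to every trial, conditionally on the past.

Next we count queries. By Lemma \ref{lem:est} and a geometric sum, a pass that ends at scale $r$ makes at most $CAL^{10}r/(\delta\epsilon^2)$ queries. Every pass except the last ends with a move, and the last ends at a scale of at most $R$. The total is at most
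$$\frac{CAL^{10}}{\delta\epsilon^2}\Big(\frac{16\Delta}{\epsilon}+R\Big),$$
which is the claimed bound by \eqref{eq:par}.

Finally, we bound the probability of failure. Every scale exceeds $\epsilon/8$, so there are at most $128\Delta/\epsilon^2+1\le\delta^{-2}/2$ passes. Since $|\mathcal R|\le2L$, there are at most $\delta^{-3}$ trials. We consider two kinds of failure.
\begin{enumerate}
\item Some trial violates \eqref{eq:acc}. This has probability at most $\delta^3$. If it does not happen, every accepted trial has $q\,p(b)\le-\epsilon r/16$, and hence $p(b)\le-\epsilon r/16$. By \eqref{eq:p}, the proposed move lowers $F_s(x)$ by at least $\epsilon r/16$. All smoothed values are at least $\inf f$, so $\epsilon\Sigma/16\le\Delta$ and the run is not aborted. Also, $F_s(x)\le F_{1+\alpha}(x_0)$ throughout.
\item A pass starts at a point that is not an $(\epsilon,R)$-local minimum and accepts no trial. Consider the scale $r$ given by Lemma \ref{lem:scale}. By Lemmas \ref{lem:est} and \ref{lem:keep}, each trial at this scale has
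$$\min_{\mathcal G_r}\hat p\le-0.9\,\epsilon r/4+\epsilon r/16<-\epsilon r/8-\epsilon r/32$$
with probability at least $0.1$. All $30L$ trials are rejected with probability at most $0.9^{30L}\le\delta^3$. Over all passes, this kind of failure has probability at most $\delta/2$.
\end{enumerate}
With probability at least $1-\delta$, neither occurs, and the returned point is an $(\epsilon,R)$-local minimum of $F_s$. \hfill$\square$

\section{Conclusion}

We have shown that the Gaussian smoothing of any bounded function can be locally minimized with a number of queries that is independent of the dimension. In high dimension, this number matches the cost of first-order stationarity up to logarithms, although the output is approximately stationary to every order.

The constants in our analysis are large, and the algorithm is not meant to be practical as stated. Two questions remain open. For a prescribed variance, the optimal dimension-free exponent lies between $4$ and $6$. Also, our computational hardness result needs a prescribed variance, and we do not know whether freedom to choose $s\in[1,2]$ permits local minimization in polynomial time.

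\appendices

\section{Proof of Lemma \ref{lem:keep}}\label{app:keep}

Let $e=h/\norm h$, $G=\nabla F_s(x+h)$ and $\xi=S^\top e\sim\N(0,I_k/k)$. Our candidate is $b=S^\top h=\norm h\xi$. Consider the event
$$(\norm\xi^2-1)\ip Ge\le0\qquad\text{and}\qquad|\norm\xi^2-1|\le5/\sqrt k.$$
Since $k$ exceeds a large absolute constant, the first condition has probability at least $0.49$ by the central limit theorem. The second fails with probability at most $2/25$ by Chebyshev's inequality. So the event has probability at least $0.4$. Fix $\xi$ in this event and put $\theta=\norm b^2/k$. Then $\norm b\le2r$ and $\theta\le2r^2/k\le1/2$.

The component of $Sb$ along $e$ is $\norm\xi^2h$, and $(I-ee^\top)S$ is independent of $\xi$. We may therefore write, with $g\sim\N(0,I_d)$,
$$Sb=\norm\xi^2h+\sqrt\theta\,(g-\ip gee)=h+\sqrt\theta\,g+te,\qquad t=(\norm\xi^2-1)\norm h-\sqrt\theta\ip ge.$$
Here $\norm t_{L^2}\le7r/\sqrt k$. Put $z=x+h+\sqrt\theta\,g$. We have three expansions:
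\begin{align*}
F_{s-\theta}(z+te)&=F_{s-\theta}(z)+t\,\partial_eF_{s-\theta}(z)+E_1,&|E_1|&\le\sqrt2\,t^2,\\
F_{s-\theta}(z)&=F_s(x+h)+\sqrt\theta\ip Gg+E_2,&\norm{E_2}_{L^2}&\le\theta,\\
\partial_eF_{s-\theta}(z)&=\ip Ge+E_3,&\norm{E_3}_{L^2}&\le\sqrt{8\theta}.
\end{align*}
The first uses $\norm{\nabla^2F_{s-\theta}}\le\sqrt8$, which follows from \eqref{eq:der}. The second is \eqref{eq:mehler} with $y=x+h$. The third follows from $\E\,\partial_eF_{s-\theta}(z)=\ip Ge$ and the Poincar\'e inequality. Combining them,
$$p(b)=\big[F_s(x+h)-F_s(x)\big]+(\norm\xi^2-1)\norm h\ip Ge+\sqrt\theta\,\ip{G}{g-\ip gee}+E,$$
where $E=E_1+E_2+tE_3$ satisfies $\E|E|\le Cr^2/k\le C\epsilon r/A$.

The first term is at most $-\epsilon r/2$ and the second is nonpositive. The third is symmetric, so it is nonpositive with probability at least $1/2$. Markov's inequality gives $|E|\le\epsilon r/8$ with probability at least $0.99$. Hence, with probability at least $0.4\cdot0.49$, we have $\norm b\le2r$ and $p(b)\le-3\epsilon r/8$.

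By Lemma \ref{lem:mean}(a), $\Lambda\le10e^{144R^2}$ with probability at least $0.99$. In that case, rounding $b$ to $\mathcal G_r$ changes $p$ by at most $\Lambda\delta r\le\epsilon r/8$. The overall probability is at least $0.196-0.01\ge0.18$. \hfill$\square$

\section{Proof of Corollary \ref{cor:exact}}\label{app:exact}

Run ESD to obtain $(x,s)$. Draw an independent $z\sim\N(0,(s-1)I_d)$ and return $x+z$. Define
$$\phi_z(a)=F_{1/2}(x+z+a)-F_{s-1/2}(x+a),\qquad \Gamma(z)=\big(\E_a\phi_z(a)^2\big)^{1/2},\qquad a\sim\N(0,I_d/2).$$
For each $a$, the map $z\mapsto\phi_z(a)$ has mean zero and is $\sqrt2$-Lipschitz by \eqref{eq:der}. Thus $\Gamma$ is $\sqrt2$-Lipschitz, and $\E\Gamma^2\le2\alpha$ by the Poincar\'e inequality. By Gaussian concentration, with probability at least $1-\epsilon$,
$$\Gamma(z)\le\sqrt{2\alpha}\,\big(1+\sqrt{2\log(1/\epsilon)}\big)=\epsilon e^{-R^2}/\sqrt2.$$
Let $U(h)=F_1(x+z+h)-F_s(x+h)=\E_a\phi_z(a+h)$. The likelihood ratio of $\N(h,I/2)$ to $\N(0,I/2)$ has variance $e^{2\norm h^2}-1$. For all $\norm h\le R$, the Cauchy--Schwarz inequality gives
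$$|U(h)-U(0)|\le\Gamma(z)\sqrt{e^{2\norm h^2}-1}\le\Gamma(z)\sqrt2\,e^{R^2}\norm h\le\epsilon\norm h.$$
So if $x$ is an $(\epsilon,R)$-local minimum of $F_s$, then $x+z$ is a $(2\epsilon,R)$-local minimum of $F_1$. The query bound is that of Theorem \ref{thm:main}. \hfill$\square$

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Use the parameters \eqref{eq:par} with $R=\alpha=1$ and a smaller accuracy $\epsilon'$. We take the largest $\epsilon'=2^{-i}\epsilon$ for which $\epsilon'L^6\le\epsilon$, so $1/\epsilon'=\Ot(1/\epsilon)$. Start the list of scales at $R_*=\sqrt{\epsilon'}/L^3\ge\epsilon'$ instead of $1$. Lemma \ref{lem:scale} holds with $R_*$ in place of $R$. By \eqref{eq:sosp}, an $(\epsilon',R_*)$-local minimum has gradient norm at most $\epsilon$ and smallest Hessian eigenvalue at least $-3\sqrt\epsilon$, as required. It remains to implement a trial in polynomial time.

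In Line 8 of Algorithm \ref{alg:SE}, replace $W(y,w)-1$ by
$$\ip yw+\tfrac12\big(\ip yw^2-\norm y^2\big).$$
The squared $L^2$ error of this replacement is $\sum_{m\ge3}\norm y^{2m}/m!$, and $\norm y\le16Jr\le1$. On the event \eqref{eq:l4}, the conditional mean of $Z_i(b)$ therefore changes by at most
$$CJ\sqrt L\,(Jr)^3\le CL^{9/2}r^3\le\epsilon'r/64\qquad(\norm b\le2r).$$

Now $Z_i(b)=\ip Gb+b^\top Hb$ is a quadratic. Give such quadratics the Euclidean norm $\norm Z_*^2=r^2\norm G^2+r^4\norm H_F^2$, so that $|Z|\le5\norm Z_*$ on $\mathbb B^k(2r)$. The moment calculation in Lemma \ref{lem:est}, with $\E\norm w^4\le Ck^2$ and $\E\norm{ww^\top-I}_F^4\le Ck^4$, gives
$$\E[\norm{Z_i}_*^2\mid S]\le CL^5r^2k\,(1+L^2r^2k)=O(\Delta L^5r^2k).$$
The last step uses $k\le3L^2r/\delta$ and $r\le R_*$.

Take $30L$ blocks, each of size a sufficiently large multiple of $\Delta kL^5/\epsilon'^2$, and put $\mu=\epsilon'r/480$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\delta^9$, more than half of the block means lie within $\mu$ of their expectation in $\norm\cdot_*$. Let $\hat p$ be any block mean that is within $2\mu$ of more than half of them, or zero if there is none. On this event, $\hat p$ is within $3\mu$ of the expectation, so its error on the ball is at most $\epsilon'r/32$. With \eqref{eq:bias}, this proves \eqref{eq:acc}, at accuracy $\epsilon'$, on all of $\mathbb B^k(2r)$.

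In Line 3 of ESD, minimize the quadratic $\hat p$ over $\mathbb B^k(2r)$ to accuracy $\epsilon'r/32$. This trust-region problem is solvable in polynomial time \cite{Vavasis}. The proof of Theorem \ref{thm:main} leaves room for this error and applies unchanged, except that the query bound for each trial is larger by a factor $O(\Delta)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Part (a).} We use Assouad's method, as in the derivative-free lower bounds of \cite{Shamir}. Let $N=\lfloor10^{-4}\epsilon^{-2}\rfloor$, draw $\omega$ uniformly from $\{0,1\}^N$, and put
$$\bar f(x)=\frac12+\frac1{4N}\sum_{i=1}^N\cos(x_i-\pi\omega_i/2).$$
Partition the torus $(\R/2\pi\mathbb Z)^N$ into equal small cubes. On each cube, let $f$ be an independent Bernoulli value whose mean is $\bar f$ at the center of the cube. Extend $f$ periodically, ignoring the other coordinates.

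As the cubes shrink, the inner product of $f-\bar f$ with any fixed $L^2$ function on the torus tends to zero in probability. The kernels representing $\partial_iF_s(x)$, over all $i$, $x$ and $s\in[1,2]$, form a compact subset of $L^2$, and $f-\bar f$ is bounded. So for small enough cubes, $\sup_{x,s}\norm{\nabla F_s(x)-\nabla\bar F_s(x)}\le\epsilon$ with probability at least $0.99$, where $\bar F_s$ is the smoothing of $\bar f$.

Given the output $x$, let $\hat\omega_i\in\{0,1\}$ minimize $\sin^2(x_i-\pi\hat\omega_i/2)$. Let $K$ be the number of indices with $\hat\omega_i\ne\omega_i$. Each such index has $\sin^2(x_i-\pi\omega_i/2)\ge1/2$, so $\norm{\nabla\bar F_s(x)}^2\ge K/(32e^2N^2)$. Thus $\norm{\nabla\bar F_s(x)}\le2\epsilon$ forces $K\le N/10$. A successful algorithm achieves this with probability at least $0.65$, and so has $\E K\le0.42N$.

We may assume that no cube is queried twice. Each answer is then a fresh Bernoulli variable with mean in $[1/4,3/4]$, and flipping $\omega_i$ changes this mean by at most $\sqrt2/(4N)$. The Kullback--Leibler divergence per query is at most $1/N^2$. With at most $N^2/50$ queries, the chain rule and Pinsker's inequality bound the total variation distance between the two transcripts by $0.1$. Each $\hat\omega_i$ is then wrong with probability at least $0.45$, which is a contradiction.

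\emph{Part (b).} Let $N=\lfloor(R/\pi)^2\rfloor$ and draw $\varphi$ uniformly from $[0,2\pi)^N$. Let $f(x)=0$ if $\sum_{i\le N}\cos(x_i-\varphi_i)>N/4$, and $f(x)=1$ otherwise. For fixed $x$, Hoeffding's inequality gives $\Pr_\varphi(f(x)=0)\le e^{-N/32}$.

Fix the random seed of the algorithm, and let $(x,s)$ be its output when all answers are $1$. If it makes at most $n$ queries, then with probability at least $1-(n+10)e^{-N/32}$ this is also its output on $f$, and $F_s(x)\ge0.9$. There is a step $h$ with $\norm h\le\pi\sqrt N\le R$ and $x_i+h_i\equiv\varphi_i\pmod{2\pi}$ for all $i\le N$. Since $\E\cos(\sqrt s\,u_i)\ge1/e$,
$$F_s(x+h)\le\exp\big(-(1/e-1/4)^2N/2\big)\le0.1.$$
The decrease is at least $0.8>\epsilon R$, so the output is wrong. Success thus requires $n+10\ge\frac23e^{N/32}$.

\emph{Part (c).} We reduce from maximum cut on a graph with $d$ vertices and edge set $\mathcal E$. Let $a=1/(4\sqrt d)$ and $\lambda=c_1d^{-5}$ for a small absolute constant $c_1$. Define
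$$\Phi(x)=\sum_i(\cos x_i-\cos a)^2+\lambda\sum_{\{i,j\}\in\mathcal E}\sin x_i\sin x_j.$$
Smoothing with unit variance multiplies each Fourier coefficient of $\Phi$ by a known factor in $[e^{-2},1]$. So for some $K=O(d)$ there is an explicit trigonometric polynomial $f$ with values in $[0,1]$ and $F_1=1/2+\Phi/K$. Put $\mu=\frac12\lambda\sin^2a$ and $\epsilon=\mu/(2K)$. Even after the coefficients of $f$ are rounded to polynomially many bits, an $(\epsilon,1)$-local minimum $x$ of $F_1$ is a $(\mu,1)$-local minimum of $\Phi$.

Let $t_i$ be the smaller of $1$ and the distance from $x_i$ to $\pm a+2\pi\mathbb Z$. Move $x_i$ by $t_i$ toward the nearest point of this set. By the product formula for a difference of cosines, the first sum decreases by at least $ca^2t_i^2$. The second changes by at most $\lambda dt_i$. Local minimality gives
$$t_i\le C(\lambda d+\mu)/a^2\le d^{-2}\sin^2a.$$
Thus $x$ is within $d^{-2}\sin^2a$, in each coordinate, of a point $2\pi z+a\sigma$ with $z\in\mathbb Z^d$ and $\sigma\in\{\pm1\}^d$. It follows that
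$$\Phi(x)\ge\lambda\sin^2a\,\Big(\sum_{\{i,j\}\in\mathcal E}\sigma_i\sigma_j-1\Big).$$
Every point $2\pi z+a\sigma'$ with $\sigma'\in\{\pm1\}^d$ lies within distance $1$ of $x$ and has value $\lambda\sin^2a\sum_{\mathcal E}\sigma_i'\sigma_j'$. If $\sigma$ were not a maximum cut, some $\sigma'$ would lower this sum by at least $2$, and hence lower $\Phi$ by at least $2\mu$. This contradicts local minimality. So $\sigma$ is a maximum cut, while $1/\epsilon$ is polynomial in $d$. \hfill$\square$

\end{document}
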